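# On the Duality Gap and the Riemannian Length of Primal-Dual Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Todd proved that the primal-dual central path of a strictly feasible conic problem is $\sqrt2$-geodesic in the metric defined by a logarithmically homogeneous self-concordant barrier and its conjugate. We give a simpler proof, based on one observation: the path consists of minimizers of the classical primal-dual potential, so the Hessian of the potential annihilates its tangent. The proof covers the general curves in their theorem, including the shifted central path. It also shows that the length of a segment of the feasible path is exactly $\sqrt2$ times the distance from its starting point to the set of all interior pairs, feasible or not, whose gap is at most the final gap.

## 1 Introduction

A short-step interior-point method measures each step in the norm given by the Hessian of a barrier. These norms form a Riemannian metric, and the distance between two points limits how quickly such a method can get from one to the other. Nesterov and Todd [7] showed that little is lost by following the primal-dual central path: each of its segments is at most $\sqrt2$ times as long as the distance between its endpoints. They obtained this for the feasible path and for the shifted path of [8] as two cases of one theorem on curves in the product of a cone and its dual [7, Theorems 4.1, 5.2 and 5.4].

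Their proof is already short, and we know of no simpler one in the later literature. Most of it is a computation of the speed of the curve. Three identities are differentiated: the centrality equation, its inverse under the Legendre transformation, and a formula for the value of the barrier. The first two results are solved for the primal and dual gradients and substituted into the third. The speed is then compared with a Lipschitz bound for the barrier. A separate variational description of the path is used to pass from its endpoint to the set of approximate solutions.

We keep the Lipschitz bound and replace the other steps by the fact that the potential

$$F(x)+F_*(s)+\nu\ln\langle s,x\rangle$$

is minimal at every point of the curve. Its second derivative along a tangent line is therefore zero, and this equation is the formula for the speed. Minimality also gives the distance to the whole set of pairs with small gap, and shows that for this distance the factor $\sqrt2$ is exact. We never differentiate the centrality equation or use a formula for the derivatives of the conjugate barrier.

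The potential and its minimum are well known. They go back to Tanabe [10] and Todd and Ye [11] for linear programming, and to Nesterov and Nemirovskii [5] for general cones. Nesterov [3, 4] uses the potential as a proximity measure, and controls predictor steps through its slow growth in nearly tangent directions. Recovering a metric from the second derivatives of a Fenchel-type gap on its zero set is also familiar in optimal transport, see Kim and McCann [2] and Wong and Yang [12]; Hildebrand [1] takes a related view of barriers. Our contribution is the use of these ideas to shorten the proof in [7].

There are other relatives of the speed formula. Nesterov [4, Lemma 4] derives a closely related identity from explicit projection formulas, and Permenter [9, Theorem 3.1] gives a two-point analogue for symmetric cones. The primal path alone, about which we prove nothing, is studied by Nesterov and Nemirovski [6].

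Section 2 fixes notation and proves two standard inequalities. Section 3 contains the proof of the main theorem. In Section 4 we apply it to the two central paths, using the same published descriptions of these paths as [7].

## 2 Definitions and basic properties

Let $K$ be a closed, convex, pointed cone with nonempty interior in a finite-dimensional space $E$, and let $K^*\subset E^*$ be its dual cone. Let $F$ be a smooth self-concordant barrier for $K$ that is $\nu$-logarithmically homogeneous:

$$F(\lambda x)=F(x)-\nu\ln\lambda,\qquad x\in\operatorname{int}K,\ \lambda>0 .$$

Its conjugate is

$$F_*(s):=\max_{u\in\operatorname{int}K}\,[-\langle s,u\rangle-F(u)],\qquad s\in\operatorname{int}K^* . \tag{2.1}$$

As in [7], we rely on the following standard facts to define the metric [5, Chapter 2]: $-F'$ maps $\operatorname{int}K$ onto $\operatorname{int}K^*$, the function $F_*$ is a smooth self-concordant barrier for $K^*$, and both barriers have positive definite Hessians. Rescaling $u$ in (2.1) shows that $F_*$ is also $\nu$-logarithmically homogeneous.

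Put $\hat K:=K\times K^*$. For $z=(x,s)\in\operatorname{int}\hat K$, define the *barrier*, the *gap* and the *potential* by

$$\hat F(z):=F(x)+F_*(s),\qquad g(z):=\langle s,x\rangle>0,\qquad P(z):=\hat F(z)+\nu\ln g(z).$$

The local norm is $\|h\|_z:=\langle\hat F''(z)h,h\rangle^{1/2}$. The length of a piecewise smooth curve $z(t)$ in $\operatorname{int}\hat K$ is $\int\|z'(t)\|_{z(t)}\,dt$, and $\rho(z,w)$ is the infimum of the lengths of such curves from $z$ to $w$. A curve is *$\sqrt2$-geodesic* if each of its segments has length at most $\sqrt2$ times the distance between the endpoints of that segment.

Differentiating the homogeneity relations for $F$ and $\hat F$ gives

$$F'(\lambda x)=\lambda^{-1}F'(x),\qquad \langle F'(x),x\rangle=-\nu,\qquad \hat F''(z)z=-\hat F'(z),\qquad \|z\|_z^2=2\nu . \tag{2.2}$$

We call $z=(x,s)$ a *central pair* if $s=-\omega F'(x)$ for some $\omega>0$. In that case $g(z)=\nu\omega$ by (2.2).

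The next two lemmas are known (see [4, Section 2] and [7, Lemma 2.2], respectively). We include their proofs.

**Lemma 2.1** *Every central pair minimizes $P$ over $\operatorname{int}\hat K$.*

**Proof:** For any $z=(x,s)\in\operatorname{int}\hat K$, the choice $u=\nu x/g(z)$ in (2.1) gives

$$F_*(s)\ge-\nu-F(x)+\nu\ln\frac{\nu}{g(z)},$$

that is, $P(z)\ge\nu\ln\nu-\nu$. If $z$ is central, then $u=x/\omega$ and $F'(u)=-s$. So $u$ maximizes the concave function in (2.1), and equality holds. □

**Lemma 2.2** *For all $z,w\in\operatorname{int}\hat K$ we have $|\hat F(w)-\hat F(z)|\le\sqrt{2\nu}\,\rho(z,w)$.*

**Proof:** By (2.2) and the Cauchy–Schwarz inequality,

$$|\langle\hat F'(v),h\rangle|=|\langle\hat F''(v)v,h\rangle|\le\sqrt{2\nu}\,\|h\|_v$$

for every $v\in\operatorname{int}\hat K$ and every $h$. Integrate along an arbitrary curve from $z$ to $w$. □

## 3 Curves of central pairs

We now prove Theorem 4.1 of [7] in a slightly stronger form. There the curve is written as $s(t)=-\omega(t)F'(x(t))$, with $\omega'$ everywhere positive or everywhere negative. Since the gap equals $\nu\omega(t)$, it is then monotone, which is all we need.

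**Theorem 3.1** *Let $z(t)=(x(t),s(t))$ be a piecewise smooth curve of central pairs. Assume that $\gamma(t):=g(z(t))$ is monotone and that*

$$\langle s'(t),x'(t)\rangle=0\quad\text{for almost all }t. \tag{3.1}$$

*Consider any segment of the curve, with length $L$ and with endpoints $z_0,z_1$ labelled so that $g(z_0)\ge g(z_1)$. Then*

$$L=\sqrt\nu\,\ln\frac{g(z_0)}{g(z_1)}\le\sqrt2\,\rho(z_0,w) \tag{3.2}$$

*for every $w\in\operatorname{int}\hat K$ with $g(w)\le g(z_1)$. In particular (take $w=z_1$), the curve is $\sqrt2$-geodesic.*

**Proof:** By Lemma 2.1, $P'(z(t))\equiv0$, and hence $P''(z)z'=0$ wherever the curve is differentiable. By (3.1), the gap is affine on the tangent line: $g(z+\alpha z')=\gamma+\alpha\gamma'$. Therefore, for almost all $t$,

$$0=\frac{d^2}{d\alpha^2}\Big[\hat F(z+\alpha z')+\nu\ln(\gamma+\alpha\gamma')\Big]_{\alpha=0}=\|z'\|_z^2-\nu\Big(\frac{\gamma'}{\gamma}\Big)^2 .$$

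Since $\gamma$ is monotone, integrating $\|z'\|_z=\sqrt\nu\,|\gamma'/\gamma|$ gives the equality in (3.2).

Next, Lemma 2.2 and the inequality $P(w)\ge P(z_0)$ from Lemma 2.1 give

$$\sqrt{2\nu}\,\rho(z_0,w)\ \ge\ \hat F(w)-\hat F(z_0)\ \ge\ \nu\ln\frac{g(z_0)}{g(w)}\ \ge\ \sqrt\nu\,L .$$

□

The inequality in (3.2) is attained on the ray through $z_0$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$L=\sqrt2\,\min\{\rho(z_0,w):\ w\in\operatorname{int}\hat K,\ g(w)\le g(z_1)\}.$$

**Proof:** Let $\lambda_1:=(g(z_1)/g(z_0))^{1/2}$, so that $g(\lambda_1z_0)=g(z_1)$. By (2.2), the curve $\lambda\mapsto\lambda z_0$ has speed $\sqrt{2\nu}/\lambda$. Its length over $[\lambda_1,1]$ is thus $-\sqrt{2\nu}\ln\lambda_1=L/\sqrt2$. Combine this with (3.2). □

This explains the constant. A shortest way to reduce the gap is to move along a ray, on which the gap is quadratic. Condition (3.1) forces the gap to be affine on the tangent lines instead, and the price is exactly $\sqrt2$.

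## 4 Central paths and short-step methods

It remains to check the hypotheses of Theorem 3.1 for the two paths. Let $E=R^n$, let $A$ be an $m\times n$ matrix of full row rank, and consider the dual pair of problems

$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle:\ A^Ty+s=c,\ s\in K^*\}.$$

Each path below minimizes a smooth function with positive definite Hessian on an affine space, with data depending affinely on $t$. It is therefore smooth, by the implicit function theorem.

### 4.1 The feasible path

Assume that the problems have feasible solutions with $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$. For $t>0$, let $x(t)$ minimize $t\langle c,x\rangle+F(x)$ subject to $Ax=b$, and let $(s(t),y(t))$ minimize $-t\langle b,y\rangle+F_*(s)$ subject to $A^Ty+s=c$. These minimizers exist, are unique, and satisfy the standard optimality condition

$$s(t)=-\tfrac1t F'(x(t)); \tag{4.1}$$

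see [3], or [4, Lemma 2]. The *primal-dual central path* is $z(t):=(x(t),s(t))$.

**Theorem 4.1** *Under strict feasibility, the primal-dual central path is $\sqrt2$-geodesic in $\hat K$. For $0<t_0<t_1$, its segment from $z(t_0)$ to $z(t_1)$ has length $\sqrt\nu\ln(t_1/t_0)$. This equals $\sqrt2$ times the distance from $z(t_0)$ to the set $\{w\in\operatorname{int}\hat K:\ g(w)\le\nu/t_1\}$.*

**Proof:** By (4.1), $z(t)$ is central with gap $\nu/t$. Also $x'(t)\in\ker A$ and $s'(t)\in\operatorname{range}A^T$, so (3.1) holds. Apply Theorem 3.1 and Corollary 3.1. □

On feasible pairs $g=\langle c,x\rangle-\langle b,y\rangle$, so the set above contains every strictly feasible pair with duality gap at most $\nu/t_1$. The lower bound for short-step methods follows as in [7]. The iterates need not satisfy the linear equations.

**Corollary 4.1** *Let $w_0=z(t_0)$ and $w_1,\dots,w_N\in\operatorname{int}\hat K$ satisfy $\|w_{k+1}-w_k\|_{w_k}\le r$ for $0\le k<N$, where $0<r<1$. If $g(w_N)\le\epsilon<\nu/t_0$, then*

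$$N\ \ge\ \frac{\sqrt{\nu/2}}{-\ln(1-r)}\,\ln\frac{\nu}{t_0\epsilon}.$$

**Proof:** Self-concordance gives $\|h\|_{w+\alpha h}\le r/(1-\alpha r)$ whenever $\|h\|_w\le r$ and $0\le\alpha\le1$ [5, Theorem 2.1.1]. Hence each line segment $[w_k,w_{k+1}]$ has length at most $-\ln(1-r)$. Sum over $k$ and use Theorem 4.1 with $t_1=\nu/\epsilon$. □

### 4.2 The shifted path

Here no feasibility assumption is made. Fix $x_0\in\operatorname{int}K$ and put $s_0:=-F'(x_0)$. For $t>0$, the point of the *shifted primal-dual central path* minimizes $F(x)+F_*(s)-\ln\tau-\ln\kappa$ subject to

$$
\begin{aligned}
Ax-\tau b&=Ax_0-b,\\
A^Ty+s-\tau c&=s_0-c,\\
\langle c,x\rangle-\langle b,y\rangle+\kappa&=\langle c,x_0\rangle+1,
\end{aligned}\tag{4.2}
$$

and $\langle s_0,x\rangle+\langle s,x_0\rangle+\tau+\kappa=(\nu+1)(t+1)$. The variable $y$ is determined by $s$ and $\tau$. Nesterov, Todd and Ye [8] show that this path is well defined and satisfies

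$$s(t)=-tF'(x(t)),\qquad \tau(t)\kappa(t)=t. \tag{4.3}$$

Equip $\bar K:=K\times R_+$ with the barrier $F(x)-\ln\tau$, whose parameter is $\nu+1$. Its conjugate is $F_*(s)-\ln\kappa$ up to an additive constant, which does not affect the metric on $\bar K\times\bar K^*$.

**Theorem 4.2** *The shifted path $\bar z(t):=((x(t),\tau(t)),(s(t),\kappa(t)))$ is $\sqrt2$-geodesic in $\bar K\times\bar K^*$. For $0<t_0<t_1$, its segment from $\bar z(t_0)$ to $\bar z(t_1)$ has length $\sqrt{\nu+1}\,\ln(t_1/t_0)$.*

**Proof:** By (4.3), $\bar z(t)$ is a central pair for $\bar K$, with gap $(\nu+1)t$. Differentiating the three equations (4.2) gives

$$\langle s',x'\rangle=\langle\tau'c-A^Ty',x'\rangle=\tau'\big(\langle c,x'\rangle-\langle b,y'\rangle\big)=-\tau'\kappa',$$

which is (3.1) for $\bar K$. Apply Theorem 3.1. □

## References

[1] R. Hildebrand, Barriers on projective convex sets, *Discrete and Continuous Dynamical Systems*, Supplement (2011), 672–683.

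[2] Y.-H. Kim and R. J. McCann, Continuity, curvature, and the general covariance of optimal transportation, *Journal of the European Mathematical Society* **12** (2010), 1009–1040.

[3] Yu. E. Nesterov, Long-step strategies in interior-point primal-dual methods, *Mathematical Programming* **76** (1996), 47–94.

[4] Yu. E. Nesterov, Asymmetric long-step primal-dual interior-point methods with dual centering, arXiv:2503.10155, 2025.

[5] Yu. E. Nesterov and A. S. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, PA, 1994.

[6] Yu. E. Nesterov and A. S. Nemirovski, Primal central paths and Riemannian distances for convex sets, *Foundations of Computational Mathematics* **8** (2008), 533–560.

[7] Yu. E. Nesterov and M. J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Foundations of Computational Mathematics* **2** (2002), 333–361.

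[8] Yu. E. Nesterov, M. J. Todd, and Y. Ye, Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems, *Mathematical Programming* **84** (1999), 227–267.

[9] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047, version of August 2020.

[10] K. Tanabe, Centered Newton method for mathematical programming, in *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences, Vol. 113, Springer, Berlin, 1988, pp. 197–206.

[11] M. J. Todd and Y. Ye, A centered projective algorithm for linear programming, *Mathematics of Operations Research* **15** (1990), 508–529.

[12] T.-K. L. Wong and J. Yang, Pseudo-Riemannian geometry embeds information geometry in optimal transport, arXiv:1906.00030, 2019.
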